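# Sharp Regret Orders for Zero-Shot Generalization from Context Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A model known in one context of a contextual Markov decision process (CMDP) can be extended to nearby contexts by Taylor expansion. Chapman, Karhadkar and Montúfar showed that the resulting context-enhanced Bellman equation (CEBE) has error $O(h^2)$ at distance $h$, for Lipschitz policies and a sufficiently small discount factor. We determine the best order of regret that any method can obtain from the same information, assuming a nondegenerate optimum in the training context. Let $\gamma$ be the discount factor, $\Lambda$ the Lipschitz constant of the optimal closed loop in that context, and $\alpha=\log(1/\gamma)/\log\Lambda$. The optimal order is $2\alpha$ for $\alpha\le1$, $1+2/(3-\alpha)$ for $1<\alpha\le2$, and $4$ for $\alpha>2$. In particular, it jumps from $3$ to $4$ at $\gamma\Lambda^2=1$. The greedy CEBE policy attains these orders, and explicit four-dimensional examples give matching lower bounds. We also find the optimal order for any number of context derivatives, with and without smoothness of the training value function. Finally, for $1<\alpha<2$, we show that Lipschitz policies cannot improve on the order obtained by ignoring the context.

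## 1 Introduction

A controller is often deployed with physical parameters that differ from those used in training. When other training environments are unavailable, derivatives with respect to the parameters can partly replace them. Chapman et al. (2025) develop this idea by linearizing the transitions and rewards at the training context and solving the Bellman equation of the linearized model.

Their Theorem 2 bounds the error in the $Q$-function of a Lipschitz policy by $O(h^2)$, under a discount condition of the form $\gamma L_{\mathcal T}(1+L_\pi)<1$. Their Theorem 4 turns this into a regret bound $O(h^2)+2\epsilon$, provided that the true and linearized problems have $\epsilon$-optimal Lipschitz policies.

These results leave open how much the derivatives are worth for control. Near a nondegenerate optimum, one expects the loss to be the square of the model error. This suggests regret $h^2$ without derivatives and $h^4$ with them. The expectation can fail because unstable dynamics amplify small changes in the context. The *known* first-order term can then split the optimal action into several tied actions, leaving the *unknown* second-order term to decide between them. We compute the cost of this interaction.

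### 1.1 Our Contributions

We study learners that know the model and its first $k$ context derivatives at a single context.

1. We determine the minimax order of regret for every $k$ and every discount factor, and show that greedy planning in the expanded model attains it. Each derivative adds $\alpha$ to the order when $\alpha\le1$, exactly one when $1<\alpha\le2$, and exactly two when $\alpha>2$.
2. We solve the same problem when the training value function is smooth. For the CEBE, orders $2$, $3$ and $4$ are then reached at $\gamma\Lambda^{1/2}=1$, $\gamma\Lambda=1$ and $\gamma\Lambda^{3/2}=1$.
3. We show that restricting to Lipschitz policies can remove the entire gain in order, even when $\gamma\Lambda<1$ and the CMDP is fully known.

Section 2 gives the setting, Section 3 states the results, and Section 4 constructs the hard examples. Section 5 concludes, and Appendix A contains the proofs.

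### 1.2 Related Works

Rachelson and Lagoudakis (2010) prove Lipschitz continuity of $Q$-functions under the discount condition above. When it fails, Bernstein and Shimkin (2010), Maran et al. (2023), and Harder and Peitz (2024) obtain Hölder continuity. The exponent $\alpha$ and the clipped expanding map in our examples come from this literature. Our upper bound in Theorem 1 for $\alpha\le1$ is an adaptation of its estimates.

Losses quadratic in the estimation error are known for linear quadratic control (Mania et al., 2019) and under smoothness or stability hypotheses for nonlinear problems (Wagenmaker et al., 2023; Duan and Wainwright, 2024). Messerer et al. (2024) prove a related fourth-order bound in the noise level. We identify the threshold for quadratic loss in context transfer, and the orders that replace it beyond the threshold.

Balancing the growth of an objective against a perturbation is a standard technique (Bonnans and Shapiro, 2000). Wang et al. (2026) use such a balance to obtain fractional minimax rates in the sample size for stochastic control. Our problem has two scales, the distance $h$ and the model error $h^{k+1}$. Growth is assumed only in the training context, and in our examples uniqueness of the optimum is lost at arbitrarily close test contexts. To our knowledge, the resulting exponents and their discontinuity are new.

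The proofs also use potential-based shaping (Ng et al., 1999), discounted second variations in the spirit of Santos (1991), and the standard two-point method for lower bounds.

## 2 Contextual Markov Decision Processes

Let $\mathcal S=\mathbb R^n$ and $\mathcal A=\mathbb R^m$. The context space $\mathcal C$ is the open unit ball of $\mathbb R^d$, and the training context is $0$. In context $c$ the reward is $R(s,a,c)$ and
$$s_{t+1}=f(s_t,a_t,c,\xi_t),$$
where the $\xi_t$ are i.i.d. and $f$ is measurable. Deterministic transitions are a special case.

Fix $\gamma\in(0,1)$. We write $V^c,Q^c$ for the optimal value functions and $V^{c,\pi}$ for the value of a policy $\pi$. Policies may be randomized and may use the context and the full history, including rewards. Define
$$\operatorname{Reg}_h(\pi)=\sup_{|c|\le h}\ \sup_{s}\ \big(V^c(s)-V^{c,\pi}(s)\big).$$

**Structural Assumptions.** Fix an integer $k\ge0$ and constants $\Lambda>1$ and $M\ge1$. A CMDP is *regular* if the following hold.

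1. We have $|R|\le M$. For every $\xi$, the derivatives of $f$ and $R$ in $(s,a,c)$ of orders $1,\dots,k+3$ are continuous and bounded by $M$.
2. The training context has an optimal policy $\pi_0:\mathcal S\to\mathcal A$ whose first three derivatives are continuous and bounded by $M$. For all $s,u$,
$$V^0(s)-Q^0(s,\pi_0(s)+u)\ge \min(|u|^2,1)/M .$$
3. For every $\xi$, the map $s\mapsto f(s,\pi_0(s),0,\xi)$ is $\Lambda$-Lipschitz.

Assumptions 2 and 3 concern only the training context. The constant $\Lambda$ plays the role of $L_{\mathcal T}(1+L_\pi)$, and we define $\alpha>0$ by $\gamma=\Lambda^{-\alpha}$.

Some nondegeneracy is necessary to exceed order $k+1$. With trivial dynamics, the two rewards $\pm c^{k+1}\sin a$ already force regret $h^{k+1}$.

**Information and Algorithm.** The *$k$-jet* of a CMDP consists of the noise law and the functions $\partial_c^jf$ and $\partial_c^jR$ at $c=0$, for $0\le j\le k$. Replace $f$ and $R$ by their degree-$k$ Taylor polynomials in $c$, and let $\pi_k(s,c)$ be any measurable maximizer of the optimal $Q$-function of this model.

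For $k=0$, this policy ignores the context. For $k=1$ and deterministic transitions, it is the greedy CEBE policy. With noise, the model corresponds to context sample enhancement with pathwise derivatives.

## 3 Optimal Orders of Context Generalization

### 3.1 Regular CMDPs

Our main result gives matching bounds in all three regimes. Throughout, $C$ and $h_0$ are positive constants depending only on $(k,\gamma,\Lambda,M)$.

**Theorem 1 (Optimal order).** *Let*
$$e_k(\alpha)=\begin{cases}(k+1)\alpha,&\alpha\le1,\\[2pt] k+\dfrac{2}{3-\alpha},&1<\alpha\le2,\\[6pt] 2k+2,&\alpha>2.\end{cases}$$

*(a) On every regular CMDP, $\operatorname{Reg}_h(\pi_k)\le Ch^{e_k(\alpha)}$ for $h\le h_0$. If $\alpha\in\{1,2\}$, the right side is multiplied by $\log^2(1/h)$.*

*(b) If $M$ is large enough in terms of $(k,\gamma,\Lambda)$, there are two deterministic regular CMDPs $\mathcal M_\pm$ with the same $k$-jet and the following property. For every policy $\pi$, every $0<c\le h_0$, and every $s$ in a fixed half-space,*
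$$\frac12\sum_{\sigma=\pm}\big(V^c_\sigma(s)-V^{c,\pi}_\sigma(s)\big)\ge c^{e_k(\alpha)}/C .$$
*If $\alpha=1$, the right side can be multiplied by $\log(1/c)$. The examples have $n=4$ and $m=d=1$.*

A learner given the $k$-jet must act identically on the two inputs, so (b) applies to every method. The same pair works at all small positive contexts. The lower bound therefore persists under averaging over such contexts and over initial states in the half-space.

*Proof sketch.* A displacement $y$ grows to at most a constant times $y\Lambda^t$ after $t$ steps. For $1<\alpha<2$, a model change of size $\varepsilon$ and a control change of size $y\ge\varepsilon$ thus interact in the return by
$$\sum_t\gamma^t\min(1,\varepsilon\Lambda^t)\min(1,y\Lambda^t)\asymp\varepsilon y^{\alpha-1}.$$
Balancing $hx^{\alpha-1}$ against the cost $x^2$ confines optimal actions to distance $x\asymp h^{1/(3-\alpha)}$ from $\pi_0$. The Taylor remainder changes comparisons between these actions by $h^{k+1}x^{\alpha-1}$. Our examples have a tie at exactly this distance. For $\alpha>2$, the return remains strongly concave near $\pi_0$, which excludes such ties. ∎

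The full proofs are in Appendices A.2 and A.4. For $k\le1$, the orders are:

| Regime | No derivatives | CEBE |
|---|---|---|
| $\gamma\Lambda\ge1$ | $\alpha$ | $2\alpha$ |
| $\gamma\Lambda<1\le\gamma\Lambda^2$ | $2/(3-\alpha)$ | $1+2/(3-\alpha)$ |
| $\gamma\Lambda^2<1$ | $2$ | $4$ |

First derivatives therefore guarantee regret $O(h^2)$ if and only if $\gamma\Lambda<1$. Whenever they do, the optimal order is strictly greater than $2$. It never lies strictly between $3$ and $4$.

### 3.2 Smooth Training Values

Smooth transitions and rewards need not produce a smooth $V^0$. When they do, for instance when the training reward is a pure action penalty, the thresholds improve.

**Theorem 2 (Optimal order with a smooth training value).** *Restrict to regular CMDPs for which the first three derivatives of $V^0$ are continuous and bounded by $M$. Then Theorem 1 holds with $e_k$ replaced by*
$$\tilde e_k(\alpha)=\begin{cases}\min\Big\{1+(k+1)\alpha,\ k+\dfrac2{2-\alpha}\Big\},&\alpha\le1,\\[6pt] k+1+\min\Big\{k+1,\ \dfrac1{2-\alpha}\Big\},&1<\alpha<2,\\[6pt] 2k+2,&\alpha\ge2.\end{cases}$$
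*The logarithmic factor in (a) is needed only at $\alpha=1$, and none is claimed in (b).*

For the CEBE, the order is $1+2\alpha$ up to $\alpha=1$, then $2+1/(2-\alpha)$ up to $\alpha=3/2$, and then $4$. In this class, regret $O(h^2)$ is attainable exactly when $\gamma\sqrt\Lambda\le1$. We prove Theorem 2 in Appendices A.3 and A.4.

### 3.3 Lipschitz Policies

The greedy policy need not be Lipschitz in the context. Our last result shows that this freedom is necessary.

**Theorem 3 (Lipschitz policies lose the gain).** *Let $1<\alpha<2$. There is $\kappa>0$ such that the following holds on either CMDP of Theorem 1(b), for $h\le h_0$. If a Markov policy $\pi$ is $L$-Lipschitz in $c$ for the Wasserstein distance $W_1$, and $L\le\kappa h^{-(2-\alpha)/(3-\alpha)}$, then*
$$\operatorname{Reg}_h(\pi)\ge\kappa^2h^{2/(3-\alpha)} .$$

The policy may be designed with full knowledge of the CMDP. The hypothesis holds for every fixed $L$ once $h$ is small, and the exponent is $e_0(\alpha)$.

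On these examples, the term $\epsilon$ in Theorem 4 of Chapman et al. (2025) is therefore at least a constant times the regret of ignoring the context. The greedy CEBE policy is better by a factor of order $h$. The proof is in Appendix A.5.

## 4 Hard Examples

In each example the agent makes one consequential decision, after which the system evolves without control.

Fix smooth odd functions $\psi$ and $\theta$ such that:

- $0\le\psi'\le1$, $\psi(q)=q$ on $[-1,1]$, and $\psi=2$ on $[3,\infty)$;
- $\theta$ is nondecreasing, $\theta=0$ on $[0,\frac12]$, and $\theta=1$ on $[1,\infty)$.

Note that $|\theta|$ is also smooth. Fix smooth nondecreasing functions $\omega$ and $\chi$ with derivatives at most $1/4$ such that:

- $\omega=0$ on $(-\infty,0]$ and $\omega=\pi/2$ on $[10,\infty)$;
- $\chi=0$ on $(-\infty,10]$ and $\chi=1$ on $[20,\infty)$.

The state is $s=(p,\zeta)\in\mathbb R^3\times\mathbb R$, and $\Psi(p)$ applies $\psi$ to each coordinate. For $\sigma=\pm1$, set
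$$f_\sigma(s,a,c)=\Big(\Lambda\cos(\omega(\zeta))\,\Psi(p)+\chi(\zeta)\big(\psi(a),\,c,\,\sigma c^{k+1}\big),\ 0\Big),$$
$$R_\sigma(s,a,c)=-\psi(a)^2+\frac2\gamma P_\sigma(p,c).$$
From the half-space $\zeta\ge20$, the first step places the action, the context, and the hidden remainder in three coordinates. Each coordinate then expands at rate $\Lambda$ until it saturates.

We use five payoffs.

| | $P_\sigma(p,c)$ | Range | Exponent in the lower bound |
|---|---|---|---|
| A | $\theta(p_1)\psi(p_3)$ | $\alpha\le1$ | $(k+1)\alpha$ |
| B | $\lvert\theta(p_1)\rvert\psi(p_2)+\theta(p_1)\psi(p_3)$ | $1<\alpha\le2$ | $k+2/(3-\alpha)$ |
| C | $\sigma c^{k+1}\psi(p_1)$ | all $\alpha$ | $2k+2$ |
| D | $c\,\theta(p_1)\psi(p_3)$ | $\alpha\le1,\ k\ge1$ | $1+(k+1)\alpha$ |
| E | $c\lvert\theta(p_1)\rvert+\sigma c^{k+1}\psi(p_1)$ | $\alpha<2$ | $k+1+\min(\alpha,1)/(2-\alpha)$ |

Example B displays the main mechanism. Its first term rewards moving away from $a=0$ in either direction. Its second term favors one direction, which the $k$-jet does not reveal.

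## 5 Conclusion

On regular CMDPs, greedy planning with the CEBE extracts the best possible order of regret from first context derivatives. The condition $\gamma\Lambda<1$ is the exact threshold for second-order regret. Squaring the model error requires $\gamma\Lambda^2<1$, or $\gamma\Lambda^{3/2}\le1$ if the training value is smooth.

The results have several limitations. The jet is assumed known at all states and actions, so sampling and function approximation are not addressed. Assumption 2 excludes ties in the training context. The orders are asymptotic and worst-case, and the constants may deteriorate near the thresholds. At $\alpha\in\{1,2\}$, our bounds match only up to logarithmic factors.

## A Theory

### A.1 Preliminaries

The constant $C$ may change between occurrences, and $h$ is always sufficiently small. In A.1–A.3, fix $|c|\le h$ and put $\delta=h^{k+1}$.

**Geometric sums.** Let $w_t(y)=\min(1,y\Lambda^t)$. For $\delta\le\varepsilon\le y\le1$, splitting the sums where $y\Lambda^t$ reaches $1$ gives
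$$\sum_t\gamma^tw_t(y)\le Cy^{\min(\alpha,1)}\quad(\alpha\ne1),\qquad \sum_t\gamma^tw_t(\varepsilon)w_t(y)\le C\varepsilon y^{\alpha-1}\quad(1<\alpha<2).\tag{1}$$
With an extra factor $\log(1/h)$, the first bound holds at $\alpha=1$ and the second at $\alpha=2$.

**Models.** Write $a=\pi_0(s)+u$ and $z=(s,u)$. A *model* is a transition and reward pair $g=(F(z,\xi),r(z))$ in these coordinates. Let $g_0$ be the training model, $g_*$ the true model at $c$, and $\hat g$ its Taylor approximation. Let $\mathcal G$ be their convex hull.

Let $\|g-g'\|$ be the supremum norm of the difference and its first two derivatives in $z$. Taylor's theorem gives
$$\|g_*-\hat g\|\le C\delta,\qquad \|g-g_0\|\le Ch\quad(g\in\mathcal G).$$
For $g\in\mathcal G$, the reward and the first two derivatives of $F$ and $r$ are bounded by $C$.

**Controls.** A *control* is a sequence $\mathbf u=(u_t)$ in which $u_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$. From a fixed initial state, its return is $W_g(\mathbf u)=\mathbb E\sum_t\gamma^tr(z_t)$. By dynamic programming, the optimal $Q$-function $Q_g(s,u)$ is the supremum of $W_g$ over controls with $u_0=u$. Running a greedy policy in $g$ produces an optimal control.

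Let $x$ be the larger of $h$ and
$$\sup\big\{|u|:\ u\text{ maximizes }Q_g(s,\cdot)\text{ for some }s\text{ and some }g\in\{g_*,\hat g\}\big\}.$$

**Lemma 4 (Optimal deviations are small).** *Greedy policies exist, and $x\le Ch^\beta$ for a constant $\beta\in(0,1/2)$.*

*Proof.* Let $L_1\ge2$ bound $\|\partial_sF\|$ on $\mathcal G$. Under the same control and noise, the states in $g$ and $g_0$ differ by at most $ChL_1^t$ at time $t$. Choose $\beta\in(0,1/2)$ with $\gamma L_1^{2\beta}<1$. Then
$$\|Q_g-Q_{g_0}\|_\infty\le C\sum_t\gamma^t\min(1,hL_1^t)\le Ch^{2\beta}.$$
By Assumption 2, every $u$ outside a ball of radius $Ch^\beta$ is worse than $u=0$. The Bellman operator preserves bounded uniformly continuous functions, so $Q_g$ is continuous. It therefore has a measurable maximizer in this ball. ∎

Call a control *small* if $|u_t|\le x$ for all $t$. Assumption 3 and Lemma 4 give $\|\partial_sF\|\le\ell:=\Lambda+Ch^\beta$ on $|u|\le x$, for every model in $\mathcal G$. Since $h^\beta\log(1/\delta)\to0$,
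$$\ell^t\le2\Lambda^t\quad\text{whenever }\delta\Lambda^t\le1.\tag{2}$$

We next vary the model and the control together. Take $g',g''\in\mathcal G$ with $\|g''-g'\|\le C\varepsilon$, and small controls $\mathbf u',\mathbf u''$. Put
$$v_t=u_t''-u_t',\qquad b_t=\sum_{\tau\le t}\ell^{t-\tau}|v_\tau|.$$
For $\lambda,\nu\in[0,1]$, let $z_t(\lambda,\nu)$ be the trajectory of the model $(F_\lambda,r_\lambda)=g'+\lambda(g''-g')$ under the control $\mathbf u'+\nu\mathbf v$. All these trajectories share the initial state and the noise.

**Lemma 5 (Sensitivity).** *For every realization of the noise,*
$$|\partial_\nu z_t|\le Cb_t,\quad |\partial_\lambda z_t|\le C\varepsilon\ell^t,\quad |\partial_\lambda\partial_\nu z_t|\le C\varepsilon\ell^tb_t,\quad |\partial_\nu^2z_t|\le Cb_t^2 .$$
*The last three derivatives have zero $u$-component.*

*Proof.* The $u$-component is $u_t'+\nu v_t$. For the state, differentiate $s_{t+1}=F_\lambda(z_t,\xi_t)$. The norm $d_t$ of each of the four derivatives of $s_t$ satisfies $d_0=0$ and $d_{t+1}\le\ell d_t+Cj_t$, where $j_t$ is respectively
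$$|v_t|,\qquad \varepsilon,\qquad (\varepsilon+|\partial_\lambda z_t|)\,|\partial_\nu z_t|,\qquad |\partial_\nu z_t|^2.$$
Solve these recursions in order, using $\ell\ge\Lambda>1$ and $b_\tau\le\ell^{\tau-t}b_t$ for $\tau\le t$. ∎

Write $\square\varphi=\varphi(1,1)-\varphi(1,0)-\varphi(0,1)+\varphi(0,0)$.

**Lemma 6 (Saturation).** *Suppose that $\delta\le\varepsilon\le y\le1$ and $b_t\le Cy\ell^t$.*

*(i) A $K$-Lipschitz function of $z$ bounded by $K$ changes by at most $CKw_t(y)$ between $z_t(\lambda,0)$ and $z_t(\lambda,1)$.*

*(ii) If $|\varphi|\le K$ and $|\partial_\lambda\varphi|\le K\varepsilon\ell^t$, then $|\square\varphi|\le CKw_t(\varepsilon)$.*

*(iii) If also $|\partial_\lambda\partial_\nu\varphi|\le K\varepsilon\ell^tb_t$, then $|\square\varphi|\le CKw_t(\varepsilon)w_t(y)$.*

*Proof.* For (i), use Lemma 5 and (2) if $y\Lambda^t\le1$, and boundedness otherwise. For (ii), integrate in $\lambda$ and use (2) if $\varepsilon\Lambda^t\le1$, and use boundedness otherwise. For (iii), integrate the mixed derivative and use (2) if $y\Lambda^t\le1$, and apply (ii) otherwise. ∎

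Small controls always satisfy $b_t\le Cx\ell^t$. By Lemma 5, the function $\varphi=r_\lambda(z_t)$ satisfies the bounds required in (ii) and (iii) with $K=C$.

Now let $\mathbf u^*$ be generated by a greedy policy in $g_*$, and let $\hat{\mathbf u}$ be generated by $\pi_k$ in $\hat g$. Unless stated otherwise, we use
$$(g',g'',\mathbf u',\mathbf u'',\varepsilon)=(\hat g,g_*,\hat{\mathbf u},\mathbf u^*,\delta).$$
Define
$$\Delta(s)=\big[W_{g_*}(\mathbf u^*)-W_{g_*}(\hat{\mathbf u})\big]+\big[W_{\hat g}(\hat{\mathbf u})-W_{\hat g}(\mathbf u^*)\big]=\mathbb E\sum_t\gamma^t\,\square\,[r_\lambda(z_t)].\tag{3}$$

**Lemma 7 (Reduction).** *We have $\sup_s(V^c-V^{c,\pi_k})(s)\le\sup_s\Delta(s)/(1-\gamma)$.*

*Proof.* Both brackets in (3) are nonnegative. Since $\hat{\mathbf u}$ begins with the action chosen by $\pi_k$, we have $Q^c(s,\pi_k(s,c))\ge W_{g_*}(\hat{\mathbf u})$. Hence $V^c(s)-Q^c(s,\pi_k(s,c))\le\Delta(s)$. Sum this inequality with weights $\gamma^t$ along the true trajectory of $\pi_k$ and take expectations. ∎

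**Shaping.** Set $\rho_g(z)=r(z)+\gamma\,\mathbb EV^0(F(z,\xi))-V^0(s)$, and write $\rho_0,\rho_*,\hat\rho$ for the three models. Since $z_t$ is independent of $\xi_t$, telescoping gives
$$W_g(\mathbf u)=V^0(s_0)+\mathbb E\sum_t\gamma^t\rho_g(z_t).\tag{4}$$
Assumption 2 gives $\rho_0(s,0)=0$ and $\rho_0(s,u)\le-\min(|u|^2,1)/M$.

Suppose that $V^0$ has bounded continuous first and second derivatives. Every point $(s,0)$ maximizes $\rho_0$, so
$$D\rho_0(s,0)=0,\qquad D\partial_s\rho_0(s,0)=0,\qquad \partial_u^2\rho_0(s,0)\preceq-\tfrac2M I.\tag{5}$$
The second identity follows by differentiating the first in $s$. Define
$$\eta=\sup_{s,\ |u|\le x}\Big(|\partial_s\hat\rho(s,u)|+\|D^2\hat\rho(s,u)-D^2\rho_0(s,0)\|\Big),$$
$$I_t=\hat\rho(z_t(0,\tfrac12))-\tfrac12\hat\rho(z_t(0,0))-\tfrac12\hat\rho(z_t(0,1)).$$

**Lemma 8 (Midpoint comparison).** *Under this smoothness assumption,*
$$I_t\ge\frac{|v_t|^2}{4M}-C\eta b_t^2,\qquad \mathbb E\sum_t\gamma^tI_t\le\frac\Delta2 .$$

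*Proof.* By (5) and Lemma 5, along $\lambda=0$,
$$\partial_\nu^2\,\hat\rho(z_t)=D^2\hat\rho[\partial_\nu z_t,\partial_\nu z_t]+\partial_s\hat\rho\cdot\partial_\nu^2s_t\le-\tfrac2M|v_t|^2+C\eta b_t^2 .$$
If $\varphi''\le-K$ on $[0,1]$ for a real $K$, then $\varphi(\frac12)-\frac12\varphi(0)-\frac12\varphi(1)\ge K/8$. This proves the first claim.

In $\hat g$, the midpoint control is no better than $\hat{\mathbf u}$. By (4), the sum in the second claim is thus at most $\frac12[W_{\hat g}(\hat{\mathbf u})-W_{\hat g}(\mathbf u^*)]\le\Delta/2$. ∎

### A.2 Proof of Theorem 1(a)

By Lemma 7, it suffices to bound $\Delta$ uniformly in the initial state.

**Case $\alpha\le1$.** Lemma 6(ii) and (1) give $\Delta\le C\delta^\alpha$, with an extra logarithm at $\alpha=1$.

**Case $1<\alpha\le2$.** First let $\alpha<2$. Take $g\in\{g_*,\hat g\}$, any state $s$, and any maximizer $u_0$ of $Q_g(s,\cdot)$. Continue greedily to obtain a small optimal control $\mathbf u$.

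Apply Lemma 6(iii) to the models $g_0,g$ and the controls $\mathbf 0,\mathbf u$, with $\varepsilon=h$ and $y=x$. Together with Assumption 2 and (1), this gives
$$\frac{|u_0|^2}M\le\big[W_{g_0}(\mathbf 0)-W_{g_0}(\mathbf u)\big]+\big[W_g(\mathbf u)-W_g(\mathbf 0)\big]\le Chx^{\alpha-1}.$$
Taking the supremum shows that either $x=h$ or $x^2\le Chx^{\alpha-1}$. In both cases $x\le Ch^{1/(3-\alpha)}$.

Now apply Lemma 6(iii) to (3), with $\varepsilon=\delta$ and $y=x$:
$$\Delta\le C\delta x^{\alpha-1}\le Ch^{k+1+\frac{\alpha-1}{3-\alpha}}=Ch^{k+\frac2{3-\alpha}}.$$
At $\alpha=2$, the same two steps give $x\le Ch\log(1/h)$ and $\Delta\le C\delta h\log^2(1/h)$.

**Case $\alpha>2$.** We have $V^0(s)=\sum_t\gamma^t\mathbb E\,r_0(s_t,0)$ along the training closed loop, where $r_0$ is the reward of $g_0$. By the chain rule and Assumption 3, the $j$th derivative of $s\mapsto s_t$ is bounded by $C\Lambda^{jt}$ for $j=1,2,3$. Since $\gamma\Lambda^2<1$, the first two derivatives of $V^0$ exist and are bounded, and
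$$\|D^2V^0(s)-D^2V^0(s')\|\le C\sum_t(\gamma\Lambda^2)^t\,w_t(|s-s'|).$$
The right side tends to zero with $|s-s'|$. Together with (5), Lemma 4 and $\|\hat g-g_0\|\le Ch$, this shows that $\eta\to0$ as $h\to0$, uniformly over regular CMDPs.

For small $h$, we have $\gamma\ell^2\le(1+\gamma\Lambda^2)/2<1$. Put $N^2=\mathbb E\sum_t\gamma^t|v_t|^2$. The sequence $\gamma^{t/2}b_t$ is the convolution of $\gamma^{t/2}|v_t|$ with $(\sqrt\gamma\,\ell)^t$. Young's inequality therefore gives $\mathbb E\sum_t\gamma^tb_t^2\le CN^2$, and Lemma 8 yields
$$\frac\Delta2\ge\Big(\frac1{4M}-C\eta\Big)N^2\ge\frac{N^2}{8M}.$$
On the other hand, (3), Lemma 5 and Cauchy–Schwarz give
$$\Delta\le C\delta\,\mathbb E\sum_t\gamma^t\ell^tb_t\le C\delta N .$$
Hence $N\le C\delta$ and $\Delta\le C\delta^2$. ∎

### A.3 Proof of the upper bound in Theorem 2

Since $V^0$ has three bounded derivatives, $\rho_g-\rho_{g'}$ and its first two derivatives are bounded by $C\|g-g'\|$. The third derivatives of $\rho_0$ are also bounded.

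**Locating the optimal actions.** Let $\mathbf u$ be a small optimal control for $g\in\{g_*,\hat g\}$, and compare it with $\mathbf 0$ in the same model. In (4), write $\rho_g=\rho_0+(\rho_g-\rho_0)$. The function $\rho_0$ is nonpositive and vanishes along the zero control. Lemma 6(i) therefore gives
$$0\le W_g(\mathbf u)-W_g(\mathbf 0)\le-\frac{|u_0|^2}M+Ch\sum_t\gamma^tw_t(x).$$
Taking the supremum as before and using (1),
$$x\le C\begin{cases}h^{1/(2-\alpha)},&\alpha<1,\\ h\log(1/h),&\alpha=1,\\ h,&\alpha>1.\end{cases}$$
In every case $x^2\le Ch$. By (5) and Taylor's theorem, on $|u|\le x$ we have
$$|\hat\rho|+|\partial_s\hat\rho|\le Ch,\qquad \|D\partial_s\hat\rho\|+\eta\le Cx.\tag{6}$$
Moreover, (4) lets us write
$$\Delta=\mathbb E\sum_t\gamma^t\Big((\rho_*-\hat\rho)(z_t(1,1))-(\rho_*-\hat\rho)(z_t(1,0))+\square\,[\hat\rho(z_t)]\Big).\tag{7}$$

**Case $\alpha\le1$.** Apply Lemma 6(i) to the first difference in (7), with $K=C\delta$ and $y=x$. Since $\lambda$ moves only the state, (6) and Lemma 5 allow us to apply Lemma 6(ii) to the last term with $K=Ch$. For $\alpha<1$, we obtain
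$$\Delta\le C\delta x^\alpha+Ch\delta^\alpha\le Ch^{k+\frac2{2-\alpha}}+Ch^{1+(k+1)\alpha}.$$
At $\alpha=1$, the same estimates give $\Delta\le C\delta h\log^2(1/h)$.

**Case $1<\alpha<2$.** Define
$$Y^2=\delta^2+\sum_t\gamma^t|v_t|^2,\qquad y=(\mathbb EY^2)^{1/2}.$$
Then $\delta\le Y\le1$. Since $|v_\tau|\le Y\gamma^{-\tau/2}$ and $\gamma\Lambda^2>1$, we have $b_t\le CY\ell^t$.

Here $x\le Ch$, so (6) and Lemma 5 allow us to apply Lemma 6(iii) to $\hat\rho(z_t)$ with $K=Ch$. We use Lemma 6 separately for each noise realization, with $Y$ in place of $y$. By (7), (1) and Jensen's inequality,
$$\Delta\le C\,\mathbb E\big(\delta Y+h\delta Y^{\alpha-1}\big)\le C\delta\big(y+hy^{\alpha-1}\big).\tag{8}$$

Next we claim that
$$I_t\ge\frac{|v_t|^2}{4M}-Ch\,w_t(Y)^2.$$
If $Y\Lambda^t\le1$, this follows from Lemma 8, (2) and (6). Otherwise $w_t(Y)=1$, and it follows from $|\hat\rho|\le Ch$ and $|v_t|^2\le4x^2\le Ch$.

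Summing the claim and using Lemma 8, (1) and Jensen's inequality gives
$$\frac{y^2-\delta^2}{4M}\le\frac\Delta2+Chy^\alpha .$$
By (8) and $\delta\le y$, this implies $y^2\le C(\delta y+hy^\alpha)$. Thus $y\le C\bar y$, where $\bar y=\delta+h^{1/(2-\alpha)}$. Since $h\le\bar y^{\,2-\alpha}$, (8) gives
$$\Delta\le C\delta\bar y=C\big(h^{2k+2}+h^{k+1+\frac1{2-\alpha}}\big).$$

**Case $\alpha\ge2$.** Assumption 3 remains true when $\Lambda$ is increased. Increase it until $2-1/(k+1)<\alpha<2$, and apply the previous case. ∎

### A.4 Proofs of the lower bounds

**Lemma 9 (The examples are regular).** *For large $M$, each pair in Section 4 is regular with $\pi_0=0$, and its members have the same $k$-jet. In examples C, D and E, we have $V^0=0$.*

*Proof.* The rewards and all derivatives of each fixed order are bounded. The sign $\sigma$ occurs only through additive terms containing the factor $\sigma c^{k+1}$, so the $k$-jets agree.

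Let $c=0$. If $\zeta\le10$, the next state does not depend on $a$. If $\zeta>10$, it lies on the invariant axis $\{p_2=p_3=\zeta=0\}$, where the payoff and $V^0$ vanish. In both cases,
$$V^0(s)-Q^0(s,a)=\psi(a)^2\ge\min(a^2,1).$$

The closed loop is $(p,\zeta)\mapsto(\Lambda\cos(\omega(\zeta))\Psi(p),0)$. Since $|\Psi|<4$ and $|\omega'|\le1/4$, its derivative in the direction $(\dot p,\dot\zeta)$ has norm at most
$$\Lambda\big(|\cos\omega|\,|\dot p|+|\sin\omega|\,|\dot\zeta|\big)\le\Lambda|(\dot p,\dot\zeta)|.$$
Finally, payoffs C, D and E vanish identically at $c=0$. ∎

Fix a small $c>0$, put $\delta=c^{k+1}$, and start at a state with $\zeta\ge20$. Write $q^{(t)}$ for the $t$th iterate of $q$ under $\Lambda\psi$. For $q\ge0$, induction gives $w_t(q)\le q^{(t)}\le q\Lambda^t$. Consequently,
$$w_t(q)\le\psi(q^{(t)})\le2w_t(q),\qquad \theta(q^{(t)})=\begin{cases}1,&q\Lambda^t\ge1,\\0,&q\Lambda^t\le\frac12.\end{cases}\tag{9}$$

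Let $q=\psi(a_0)\in[-2,2]$. Later actions only incur costs. Apart from the fixed payoff at the initial state, the best return given $q$ is therefore
$$J_\sigma(q)=-q^2+2\sum_{t\ge0}\gamma^tP_\sigma\big((q^{(t)},c^{(t)},\sigma\delta^{(t)}),c\big).$$
In every example, $J_\sigma=U+\sigma H$ for a continuous even function $U$ and a continuous odd function $H$.

**Lemma 10 (Two-point bound).** *For every policy, the loss averaged over $\sigma$ is at least*
$$\Gamma:=\max_q\big(U(q)+|H(q)|\big)-\max_qU(q).$$
*Moreover, $\Gamma\ge|H(q_*)|$ for every maximizer $q_*$ of $U$.*

*Proof.* By symmetry, $\max J_\sigma=\max(U+|H|)$ for either sign. The first action has the same law in both CMDPs. The average of $\mathbb EJ_\sigma(q)$ over $\sigma$ is thus $\mathbb EU(q)\le\max U$. The last claim follows by evaluating $U+|H|$ at $q_*$. ∎

It remains to bound $\Gamma$ in each example.

**Example A.** Here $U=-q^2$ and $H(q)=2\sum_t\gamma^t\theta(q^{(t)})\psi(\delta^{(t)})$. Take $q=\delta$, and keep only the first $t$ with $\delta\Lambda^t\ge1$. For this $t$ we have $\gamma^t\ge\gamma\delta^\alpha$, so (9) gives
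$$\Gamma\ge2\gamma\delta^\alpha-\delta^2\ge\gamma\delta^\alpha .$$
If $\alpha=1$, take $q=\sqrt\delta$ instead. Each $t$ with $\delta^{-1/2}\le\Lambda^t\le\delta^{-1}$ contributes at least $2\delta$ to $H(q)$, while $q^2=\delta$. Hence $\Gamma\ge\delta\log(1/\delta)/C$.

**Example B.** Define
$$G(q,\varepsilon)=2\sum_t\gamma^t|\theta(q^{(t)})|\,\psi(\varepsilon^{(t)}).$$
Then $U(q)=-q^2+G(q,c)$ and $|H(q)|=G(q,\delta)$. Since $w_t(\delta)\ge(\delta/c)w_t(c)$, (9) implies
$$|H(q)|\ge\tfrac12c^k\,G(q,c)\ge\tfrac12c^k\,U(q).$$
Put $\mu=c^{1/(3-\alpha)}$, and choose $t$ so that $q=\Lambda^{-t}\in(\mu/\Lambda,\mu]$. Keeping the $t$th term gives
$$G(q,c)\ge2\gamma^tw_t(c)=2\min(q^\alpha,cq^{\alpha-1})\ge2q^2,$$
because $\alpha\le2$ and $c\ge q^{3-\alpha}$. Therefore
$$\max U\ge\mu^2/\Lambda^2,\tag{10}$$
and Lemma 10 yields $\Gamma\ge c^{k+2/(3-\alpha)}/(2\Lambda^2)$.

**Example C.** Here $U=-q^2$, and the term $t=0$ gives $H(\delta)\ge2\delta^2$. Thus $\Gamma\ge\delta^2$.

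**Example D.** The calculation for A gives $\Gamma\ge2\gamma c\delta^\alpha-\delta^2$. Since $k\ge1$ and $\alpha\le1$, we have $\delta^{2-\alpha}\le c^2$. Hence $\Gamma\ge\gamma c\delta^\alpha$ for small $c$.

**Example E.** Here
$$U(q)=-q^2+2c\sum_t\gamma^t|\theta(q^{(t)})|.$$
Only terms with $|q|\Lambda^t>1/2$ contribute, so $U(q)\le Cc|q|^\alpha$.

Put $\mu=c^{1/(2-\alpha)}$ and choose $q=\Lambda^{-t}\in(\mu/\Lambda,\mu]$. Then $U(q)\ge-q^2+2cq^\alpha\ge\mu^2/\Lambda^2$. Every maximizer thus satisfies $|q_*|\ge\mu/C$, and
$$\Gamma\ge|H(q_*)|\ge2\delta\sum_t\gamma^tw_t(\mu/C)\ge\delta\mu^{\min(\alpha,1)}/C .$$
For the last step, keep the term $t=0$ if $\alpha\ge1$, and the first term with $w_t=1$ otherwise.

Examples A, B and C prove Theorem 1(b) in its three regimes.

For Theorem 2, use whichever of C, D and E gives the smallest exponent at the given $(k,\alpha)$. This exponent is $\tilde e_k(\alpha)$. Example D is not needed when $k=0$, because $2/(2-\alpha)\le1+\alpha$ for $\alpha\le1$. ∎

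### A.5 Proof of Theorem 3

Use example B with either sign, and start at a state with $\zeta\ge20$. Put $\mu=h^{1/(3-\alpha)}$, so that the hypothesis on $L$ reads $Lh\le\kappa\mu$. Suppose that $\operatorname{Reg}_h(\pi)<\kappa^2\mu^2$.

At $c=0$, the first action satisfies $\mathbb Eq^2\le\kappa^2\mu^2$. The function $|\psi|$ is $1$-Lipschitz, so at $c=h$ the first action satisfies
$$\mathbb E|q|\le\kappa\mu+Lh\le2\kappa\mu.$$
In that context, (9), $\delta\le h$ and $\gamma\Lambda<1$ give
$$J_\sigma(q)\le G(q,h)+G(q,\delta)\le Ch\sum_{t:\ |q|\Lambda^t>1/2}(\gamma\Lambda)^t\le Ch|q|^{\alpha-1}.$$
By (10), Jensen's inequality and $h=\mu^{3-\alpha}$,
$$\frac{\mu^2}{\Lambda^2}\le\max J_\sigma\le\operatorname{Reg}_h(\pi)+\mathbb EJ_\sigma(q)\le\big(\kappa^2+C(2\kappa)^{\alpha-1}\big)\mu^2 .$$
Since $\alpha>1$, this is impossible for a sufficiently small constant $\kappa$. ∎
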